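\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Lower Tail for Spin Glasses with Vector Spins\\ and the Nuclear Norm of Gaussian Tensors}
\author{Claude}
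\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the exponential rate of the probability that the free energy or the ground state energy of a mixed $p$-spin model is abnormally small. We treat spherical models with vector spins and constrained overlaps, and scalar Ising models, without external field and with the spatial mean of the Hamiltonian subtracted. Below the limiting value of the model without its $2$-spin term, the lower tail splits into open intervals, one for each degree $p\ge3$. On the $p$th interval the speed is $N^p$, and the rate is an explicit function of the limiting free energy. For $p=3$ we assume that there is no $2$-spin term. The proof rests on a sharp lower bound for the free energy under arbitrary macroscopic changes of the couplings. The same method shows that the nuclear norm of a Gaussian tensor of order $p\ge3$ is asymptotically its squared Frobenius norm divided by its injective norm.
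\end{abstract}

\section{Introduction}

The typical free energy of a spherical spin glass is given by the formula of Crisanti and Sommers \cite{CS}, which was proved by Talagrand \cite{Tsphere} and W.-K.~Chen \cite{CASS}. Panchenko and Talagrand \cite{PT} studied several copies of one system with constrained overlaps, and Ko \cite{Ko1,Ko2} found the Parisi and Crisanti--Sommers formulas for this vector spin model. Its ground state energy was computed in \cite{AZ}, and H.-B.~Chen \cite{HBC} recently removed the convexity assumption.

Deviations above the typical value occur at speed $N$ and are described by variational formulas of the same kind \cite{TLD,LFL,HS,CGKLM}. Deviations below it are much rarer when there is no external field. The conjecture of Dotsenko, Franz and M\'ezard \cite{DFM}, settled in \cite{TLD,Jag,WKC}, says that they are invisible at speed $N$. For spherical ground states, Huang and Sellke \cite{HS} showed that the speed is at least $N^2$. This is the true speed for the largest eigenvalue of a Gaussian matrix \cite{BG,Dean}, and the speed predicted for the Sherrington--Kirkpatrick model \cite{PR}. To our knowledge, neither the speed nor the rate was known for interactions of degree $p\ge3$.

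In this paper we determine both. The cheapest way to lower the centered free energy is to shrink all couplings of the lowest degree $p$ by a common factor, and this happens at speed $N^p$. Once those couplings are exhausted the next degree takes over, and the speed jumps. The statement is the same at every temperature and for every pattern of replica symmetry breaking.

Our starting point is the model of constrained copies, with far more copies than coordinates. The average energy of many copies barely responds to a change in the couplings if their overlaps are small on average. The difficulty is to find equilibrium copies whose average overlap is as small as possible, including the constant. We obtain them by averaging the Gibbs measure over a small resampling of the disorder, and we show that the $p$th moment tensor of the averaged measure is asymptotically a multiple of the coupling tensor itself. The argument is described in subsection~\ref{subsec:outline}.

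This gives two further results. One is a free energy formula for $m\gg N^{p-1}$ constrained copies. The other is the asymptotic value of the nuclear norm of a Gaussian tensor. The dual injective norm was determined in \cite{ABC,DM,BS}, but duality only bounds the nuclear norm from below.

\subsection{The Limit of the Free Energy and the Crisanti--Sommers Formula}

Fix $n\ge1$ and a positive definite $n\times n$ matrix $Q$ with unit diagonal. In the \emph{spherical model} the configuration space is
\[
\Sigma_N=\big\{\sigma=(\sigma(1),\dots,\sigma(n))\in(\R^N)^n \mid R(\sigma,\sigma)=Q\big\},\qquad R(\sigma,\sigma')_{ij}=\frac{\sigma(i)\cdot\sigma'(j)}{N},
\]
and $\Gamma=O(N)$. In the \emph{Ising model} $n=1$, $\Sigma_N=\{\pm1\}^N$, and $\Gamma$ is the group of signed permutation matrices. In both cases $\Gamma$ acts transitively, and $\pi$ denotes the invariant probability measure. We write $x_j=\sigma(j)/\sqrt N$. This vector lies in $X_N$, which is the unit sphere or the rescaled cube respectively.

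Let $\beta_q\in\R^n$, $q\ge2$, satisfy $\sum_q2^q|\beta_q|^2<\infty$. With i.i.d.\ standard Gaussians $g_{i_1,\dots,i_q}$, the Hamiltonian is
\begin{equation}\label{eq:ham}
\sum_{j\le n}\sum_{q\ge2}\frac{\beta_q(j)}{N^{(q-1)/2}}\sum_{i_1,\dots,i_q\le N}g_{i_1,\dots,i_q}\,\sigma_{i_1}(j)\cdots\sigma_{i_q}(j).
\end{equation}
We will need to view it as a function of the couplings. Let $\T_q$ be the span of $\{x^{\otimes q}\mid x\in X_N\}$, with the Frobenius inner product and norm $\|\cdot\|$. For the sphere this is the space of symmetric tensors. Its dimension is $D_q\sim N^q/q!$. The orthogonal projection $G_q$ of the array $(g_{i_1,\dots,i_q})$ onto $\T_q$ is a standard Gaussian vector of $\T_q$. For couplings $J=(J_q)_{q\ge2}$ with $J_q\in\T_q$, put
\[
H_J(\sigma)=\sqrt N\sum_{q\ge2}\la J_q,S_q(\sigma)\ra,\qquad S_q(\sigma)=\sum_{j\le n}\beta_q(j)\,x_j^{\otimes q},\qquad \bar H_J=H_J-\int H_J\,d\pi .
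\]
Then \eqref{eq:ham} equals $H_G$. For $\lambda\in(0,\infty]$, the centered free energy is
\begin{equation}\label{eq:F}
F_N(J)=\frac1{\lambda N}\log\int e^{\lambda\bar H_J}\,d\pi \quad\text{if }\lambda<\infty,\qquad F_N(J)=\frac1N\max_{\Sigma_N}\bar H_J\quad\text{if }\lambda=\infty .
\end{equation}
It is nonnegative by Jensen's inequality, and the centering does not change $\E F_N(G)$.

Write $\xi(A)_{ij}=\sum_q\beta_q(i)\beta_q(j)A_{ij}^q$, and let $\xi'$ be the entrywise derivative.

\begin{theo}[Ko \cite{Ko2}]\label{theo:ko}
In the spherical model with $\lambda=1$, suppose that $\beta_q$ has nonnegative entries and vanishes for odd $q$. Then $\lim_N\E F_N(G)=\inf\mathscr C(\zeta,\Phi)-\frac12\log\det Q$, where
\[
\mathscr C(\zeta,\Phi)=\frac12\Big(\int_0^n\zeta(s)\la\xi'(\Phi(s)),\Phi'(s)\ra\,ds+\log\det\big(Q-\Phi(s_\zeta)\big)+\int_0^{s_\zeta}\la\hat\Phi(s)^{-1},\Phi'(s)\ra\,ds\Big).
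\]
Here $\zeta$ is a distribution function on $[0,n]$, $s_\zeta=\inf\{s\mid\zeta(s)=1\}$, $\Phi$ is a nondecreasing matrix path from $0$ to $Q$ with $\tr\Phi(s)=s$ and $Q-\Phi(s_\zeta)$ invertible, and $\hat\Phi(s)=\int_s^n\zeta\Phi'$.
\end{theo}

Ko integrates over a shrinking neighborhood of $\Sigma_N$ in a product of spheres. The term $\frac12\log\det Q$ is the contribution of the volume of that neighborhood.

Our proofs use only the existence of the limit. For finite mixtures and $\lambda<\infty$ it exists by \cite[Proposition 3.4]{HBC} in the spherical model and by \cite{Tparisi,Pan} in the Ising model. Truncation and Proposition~\ref{prop:zero} extend this to all of our models and to $\lambda=\infty$. We can therefore define
\begin{equation}\label{eq:fp}
f_p(t)=\lim_{N\to\infty}\E F_N(0,\dots,0,\,tG_p,\,G_{p+1},G_{p+2},\dots),\qquad t\in\R .
\end{equation}
This is the limiting free energy when the degrees below $p$ are deleted and $\beta_p$ is replaced by $t\beta_p$. By Gaussian concentration, the limit also holds in probability. The function $f_p$ is even and convex, $f_p(0)=f_{p+1}(1)$, and $f_p(1)\to0$ as $p\to\infty$.

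\subsection{The Lower Tail of the Free Energy}

We consider degrees $p$ such that
\begin{equation}\label{eq:ass}
p\ge4,\qquad\text{or}\qquad p=3\ \text{ and }\ \beta_2=0 .
\end{equation}
Our main result is the following.

\begin{theo}\label{theo:ldp}
Consider the spherical or the Ising model with $\lambda\in(0,\infty]$, and assume \eqref{eq:ass}. Let $f_p(0)<y<f_p(1)$, and let $t\in(0,1)$ be the unique solution of $f_p(t)=y$. Then
\begin{equation}\label{eq:ldp}
\lim_{N\to\infty}\frac1{N^p}\log\Pp\big(F_N(G)\le y\big)=-\frac{t^2-1-2\log t}{2\,p!}.
\end{equation}
Moreover, if $J$ has the law of the disorder conditioned on this event, then $J$ can be coupled with an unconditioned $G$ so that
\begin{equation}\label{eq:cond}
\E\|J_p-tG_p\|^2+\sum_{q>p}\E\|J_q-G_q\|^2=o(N^p).
\end{equation}
\end{theo}

For example, take the scalar spherical pure $p$-spin model with $\beta_p=1$, and let $E_0(p)$ be its limiting ground state energy \cite{ABC}. At $\lambda=\infty$ we have $f_p(t)=|t|E_0(p)$. For odd $p\ge3$ there is nothing to center, so
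\[
\Pp\big(\max H_G\le tE_0(p)N\big)=\exp\Big(-(1+o(1))\frac{N^p}{2\,p!}(t^2-1-2\log t)\Big),\qquad 0<t<1 .
\]

\begin{rem}
If $\beta_2=0$, the intervals $(f_{p+1}(1),f_p(1))$ cover every level between $0$ and the typical value, apart from their endpoints. If $\beta_2\neq0$, the theorem covers the levels below $f_4(1)$ in the same sense, and we make no claim above $f_4(1)$.
\end{rem}

When even degrees are present, the spatial mean of $H_G$ is a Gaussian variable that shifts all energies at once. This shift can be cheaper than any change in the shape of the landscape, which is why we removed it. The next statement puts it back.

\begin{cor}\label{cor:raw}
Suppose that the smallest $p$ with $\beta_p\ne0$ is even and at least $4$, and that $B=\sum_j\beta_p(j)\ne0$. Let $\tilde F_N$ be defined by \eqref{eq:F} with $H_G$ in place of $\bar H_G$. For every $u>0$,
\[
\lim_{N\to\infty}\frac1{N^{1+p/2}}\log\Pp\big(\tilde F_N\le f_p(1)-u\big)=-\frac{u^2}{2\,(p-1)!!\,B^2}.
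\]
\end{cor}

Theorem~\ref{theo:ldp} follows from a statement about a typical disorder $G$. For $K>0$, let
\[
\cJ_K=\Big\{J \,\Big|\, \|J_p\|^2+\sum_{q>p}\|J_q-G_q\|^2\le KN^p\Big\},\qquad \tau(J)=\frac{\la J_p,G_p\ra}{D_p}.
\]
The couplings of degree below $p$ are unrestricted.

\begin{theo}\label{theo:robust}
Consider the spherical or the Ising model with $\lambda\in(0,\infty]$, and assume \eqref{eq:ass}. For every $K>0$,
\[
\inf_{J\in\cJ_K}\big(F_N(J)-f_p(\tau(J))\big)\longrightarrow0\qquad\text{in probability.}
\]
\end{theo}

Thus an adversary who sees $G$ and chooses $J\in\cJ_K$ to lower the free energy can do no better than to delete the lower degrees and rescale $G_p$.

\subsection{Many Constrained Copies and the Nuclear Norm}

For configurations $\sigma^1,\dots,\sigma^m\in\Sigma_N$, we measure the size of their overlaps by
\[
W(\sigma^1,\dots,\sigma^m)=\frac1{m^2}\sum_{a,b\le m}\Sum\,\xi\big(R(\sigma^a,\sigma^b)\big)-\iint\Sum\,\xi\big(R(\sigma,\sigma')\big)\,d\pi\,d\pi,
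\]
where $\Sum$ adds the entries of a matrix. A constraint on $W$ is first felt at the scale $N^{1-p}$, where it acts by heating the interaction of lowest degree.

\begin{theo}\label{theo:copies}
Consider either model with $\lambda=1$, and suppose that the smallest $p$ with $\beta_p\neq0$ is at least $3$. If $\kappa>0$ and $m/N^{p-1}\to\infty$, then in probability
\[
\frac1{mN}\log\int_{\{W\le\kappa^2N^{1-p}\}}\exp\Big(\sum_{a\le m}H_G(\sigma^a)\Big)d\pi^{\otimes m}\longrightarrow\min_{0\le t\le1}\Big(f_p(t)+\frac{(1-t)\kappa}{\sqrt{p!}}\Big).
\]
\end{theo}

At zero temperature, such a family of copies reconstructs the disorder. For $A\in(\R^N)^{\otimes p}$, the injective and nuclear norms are
\[
\|A\|_\inj=\max\la A,x_1\otimes\dots\otimes x_p\ra,\qquad \|A\|_*=\min\Big\{\sum_i|c_i| \,\Big|\, A=\sum_ic_i\,x_{i,1}\otimes\dots\otimes x_{i,p}\Big\},
\]
where all vectors have unit length. These norms are dual \cite{FL}, so $\|A\|_*\|A\|_\inj\ge\|A\|^2$.

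\begin{theo}\label{theo:nuclear}
Fix $p\ge3$. Let $G\in(\R^N)^{\otimes p}$ have i.i.d.\ standard Gaussian entries, or be the symmetrization of such a tensor. Then
\[
\frac{\|G\|_*\,\|G\|_\inj}{\|G\|^2}\longrightarrow1\qquad\text{in probability.}
\]
Consequently $N^{1/2-p}\|G\|_*$ converges in probability to $1/(\sqrt p\,E_0(p))$ in the first case and to $1/(p!\,E_0(p))$ in the second.
\end{theo}

\begin{rem}
For $p=2$ the ratio tends to $16/(3\pi)$. Theorem~\ref{theo:robust} also fails for $p=2$ on the sphere. Replacing each eigenvalue of $G_2$ by its sign times $\|G_2\|_\inj$ preserves the limiting ground state energy and raises $\tau$ to $16/(3\pi)$.
\end{rem}

\subsection{Outline of the Paper}\label{subsec:outline}

Write $\KL(\mu)$ for the relative entropy of $\mu$ with respect to $\pi$. By the Gibbs variational principle, every probability measure $\mu$ on $\Sigma_N$ gives a lower bound
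\begin{equation}\label{eq:gibbs}
NF_N(J)\ge\int\bar H_J\,d\mu-\frac1\lambda\KL(\mu),
\end{equation}
which is affine in $J$. Its slope is $\sqrt N$ times the barycenter $(\int S_q\,d(\mu-\pi))_q$. We want a measure that is nearly optimal at $J=G$ and whose barycenter is parallel to $G_p$. The Gibbs measure does not work at low temperature, because it sits on a few pure states.

In Section~\ref{sec:bary} we average the Gibbs measure over a small resampling of the disorder, and expand its barycenter in Wiener chaos. The resampling removes the components of high degree. Symmetry forces each further low degree to lose a factor of about $N^{1-p/2}$ in mean square, so only the linear term survives when $p\ge3$. Resampling the disorder to produce many valleys, and bounding low Hermite coefficients by symmetry, are both ideas of Chatterjee \cite{Cha}, who used them for superconcentration. Here we combine them to identify the barycenter itself.

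In Section~\ref{sec:lwbd} we prove Theorem~\ref{theo:robust}. In Section~\ref{sec:ldp} we pass to probabilities with a transportation inequality. Theorems~\ref{theo:copies} and~\ref{theo:nuclear} are proved in Section~\ref{sec:copies}. Appendix~\ref{app} collects the facts about harmonic polynomials that we need.

The constants $C,c>0$ do not depend on $N$ and may change from line to line. The symbols $O_P$ and $o_P$ denote bounds in probability.

\section{The Barycenter of the Smoothed Gibbs Measure}\label{sec:bary}

In this section $\Gamma$ is any compact group acting transitively on a compact space $\Sigma$, with invariant probability measure $\pi$ and Haar measure $dO$. All objects may depend on $N$. We consider continuous equivariant maps from $\Sigma$ to separable Hilbert spaces on which $\Gamma$ acts orthogonally.

Such a map $Y$ has \emph{order $q$} if $Y=\Pi Y'$, where $\Pi$ is an equivariant linear contraction and $Y'$ is an equivariant map with
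\begin{equation}\label{eq:order}
\|Y'(\sigma)\|^2\le A,\qquad\Big(\int|\la Y'(\sigma),OY'(\sigma)\ra|^k\,dO\Big)^{1/k}\le A\Big(\frac kN\Big)^{q/2}
\end{equation}
for all $\sigma$ and all $k\ge1$. The constant $A$ must not depend on $N$.

Let $S$ have order $p\ge3$, and let $G$ be a standard Gaussian (isonormal) vector on its target space. For $\lambda<\infty$ and $\rho\in(0,1)$, define the Gibbs measure and its smoothed version by
\begin{equation}\label{eq:mu}
d\cG_G\propto e^{\lambda\sqrt N\la G,S\ra}\,d\pi,\qquad \mu=\E\big[\cG_{G^\rho}\mid G\big],\qquad G^\rho=\rho G+\sqrt{1-\rho^2}\,G',
\end{equation}
where $G'$ is an independent copy of $G$. Let $Y$ have order $q$, and let $\sum_{d\ge0}y_d$ be the Wiener chaos expansion of $y(G)=\int Y\,d\cG_G$. We will prove the following estimates.

\begin{lem}\label{lem:bary}
The first chaos $y_1$ is a deterministic equivariant linear map applied to $G$. There is $C=C(p,q,A,\lambda)$ such that, for every $\rho\in(0,1)$ and all large $N$,
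\begin{align}
\E\|y_1\|^2+\E\Big\|\int Y\,d(\mu-\pi)\Big\|^2&\le CN^{-q/2}N^{-(p-2)/2},\label{eq:first}\\
\E\Big\|\int Y\,d(\mu-\pi)-\rho y_1\Big\|^2&\le CN^{-q/2}N^{-(p-2)}.\label{eq:second}
\end{align}
\end{lem}

\subsection{Components of Low Degree}

\begin{lem}\label{lem:low}
For all $d\ge1$, we have $\E\|y_d\|^2\le N^{-q/2}\big(Cd^{\,C}N^{-(p-2)/2}\big)^d$.
\end{lem}

\begin{proof}
Gaussian integration by parts identifies the Hermite coefficients of $y$ with its mean derivatives, so that $\E\|y_d\|^2=\|\E\nabla^dy\|^2/d!$ in the Hilbert--Schmidt norm. The derivatives of a Gibbs average are joint cumulants:
\[
\nabla^dy=(\lambda\sqrt N)^d\sum_{\omega}(-1)^{|\omega|-1}(|\omega|-1)!\int Y(\sigma^{\omega(0)})\otimes S(\sigma^{\omega(1)})\otimes\dots\otimes S(\sigma^{\omega(d)})\,d\cG_G^{\otimes|\omega|}.
\]
Here $\omega$ runs over the partitions of $\{0,\dots,d\}$, there is one replica for each block, and $\omega(a)$ is the block containing $a$. Put $k=d+1$. The sum $\sum_\omega(|\omega|-1)!$ is at most the number of ordered partitions, and hence at most $k^k$.

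The law of $G$ is $\Gamma$-invariant and $y(OG)=Oy(G)$. The tensor $\E\nabla^dy$ is therefore fixed by $\Gamma$, and we may average every product in the last display over $\Gamma$ before taking norms. This gives
\[
\|\E\nabla^dy\|\le(\lambda\sqrt N)^dk^k\sup_{\sigma^0,\dots,\sigma^d}\Big\|\int OY(\sigma^0)\otimes OS(\sigma^1)\otimes\dots\otimes OS(\sigma^d)\,dO\Big\|.
\]
Equivariant contractions factor out of this integral, so we may assume that $Y$ and $S$ themselves satisfy \eqref{eq:order}. By invariance of the Haar measure and H\"older's inequality, the square of the last norm is
\[
\int\la Y(\sigma^0),OY(\sigma^0)\ra\prod_{a=1}^d\la S(\sigma^a),OS(\sigma^a)\ra\,dO\le A^k\Big(\frac kN\Big)^{(q+pd)/2}.
\]
Thus $\E\|y_d\|^2\le(\lambda^2N)^dk^{2k}A^k(k/N)^{(q+pd)/2}$. The claim follows because $k\le2d$.
\end{proof}

\subsection{Summary of the Proof}

\begin{proof}[Proof of Lemma~\ref{lem:bary}]
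The measure $\E\cG_G$ is invariant, so it equals $\pi$, and $y_0=\int Y\,d\pi$. We also have $y_1=(\E\nabla y)G$, and we saw above that $\E\nabla y$ is invariant. By Mehler's formula,
\[
\int Y\,d(\mu-\pi)=\sum_{d\ge1}\rho^dy_d ,
\]
and the terms are orthogonal in $L^2$. Let $d_0\in\{1,2\}$. By Lemma~\ref{lem:low}, $\E\|y_{d_0}\|^2\le CN^{-q/2}N^{-d_0(p-2)/2}$. By the same lemma, the terms with $d_0<d\le\log^2N$ contribute at most
\[
(\log N)^CN^{-q/2}N^{-(d_0+1)(p-2)/2},
\]
which is of smaller order since $p\ge3$. The terms with $d>\log^2N$ contribute at most $\rho^{2\log^2N}\E\|y\|^2\le A\rho^{2\log^2N}$, which decays faster than any power of $N$.
\end{proof}

\section{The Lower Bound of the Perturbed Free Energy}\label{sec:lwbd}

In this section we prove Theorem~\ref{theo:robust}. Let $V_\ell\subset L^2(X_N)$ be the space of spherical harmonics of degree $\ell$, or the span of the Walsh characters of degree $\ell$. Let $\Pi_\ell$ be the orthogonal projection of $\T_q$ onto the tensors $A$ for which $x\mapsto\la A,x^{\otimes q}\ra$ lies in $V_\ell$ [Proposition~\ref{prop:harm}]. The components of top degree are denoted by
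\[
S_q^0=\Pi_qS_q,\qquad G_q^0=\Pi_qG_q .
\]
A subscript such as $\ge p$ or $>p$ denotes the sequence of blocks of those degrees. We have
\[
|\la S_{\ge q}(\sigma),OS_{\ge q}(\sigma)\ra|\le C\sum_{i,j\le n}|x_i\cdot Ox_j|^q ,
\]
so $S_{\ge q}$, $S_q$ and $x_j^{\otimes q}$ all have order $q$ [Proposition~\ref{prop:moments}].

\subsection{The Trial Measure}

Fix $\lambda<\infty$, $T>0$, $t\in[-T,T]$ and $\rho\in(0,1)$. Constants may depend on $\lambda$ and $T$, but not on $t$ or $\rho$. Put
\[
S^t=(tS_p^0,S_{p+1}^0,S_{p+2}^0,\dots),\qquad H^t=\sqrt N\la G^0_{\ge p},S^t\ra .
\]
The map $S^t$ has order $p$. Let $\mu$ be the corresponding smoothed Gibbs measure \eqref{eq:mu}. It depends only on $G^0_{\ge p}$. We first check that it is nearly optimal for $H^t$.

\begin{lem}\label{lem:value}
Let $\Psi_t=\frac1N\int H^t\,d\mu-\frac1{\lambda N}\KL(\mu)$. Then $\limsup_N\E|\Psi_t-f_p(t)|\le C(1-\rho)$.
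\end{lem}

\begin{proof}
Let $F^t=(\lambda N)^{-1}\log\int e^{\lambda H^t}d\pi$. The Hamiltonian in \eqref{eq:fp} is the sum of $H^t$ and an independent centered Gaussian field. The variance of that field is at most $CN\sum_{q\ge p}\|S_q-S_q^0\|^2$, which is $o(N)$ by Proposition~\ref{prop:harm} and dominated convergence. By Jensen's inequality, adding it changes the expected free energy by $o(1)$. Together with Gaussian concentration, this gives $F^t\to f_p(t)$ in $L^1$.

Write $G$ for $G^0_{\ge p}$ in the rest of this proof, and let $U=\E\int H^t\,d\cG_G$. Gaussian integration by parts gives $U\le CN$. Since $\E[G\mid G^\rho]=\rho G^\rho$, we have $\E\int H^t\,d\mu=\rho U$. Convexity of the relative entropy gives $\E\,\KL(\mu)\le\E\,\KL(\cG_G)$. Therefore
\[
\E\Psi_t\ge\E F^t-(1-\rho)U/N .
\]
The variational principle gives $\Psi_t\le F^t$ pointwise, so $\E|F^t-\Psi_t|\le C(1-\rho)$.
\end{proof}

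Next we compute its moments. Let $\cP$ be the space of functions $\sum_{j\le n}P_j(x_j)$ on $\Sigma_N$ with $P_j\in V_1\oplus\dots\oplus V_{p-1}$. The norm of $L^k(\pi)$ is denoted by $\|\cdot\|_k$.

\begin{lem}\label{lem:moments}
There is a deterministic number $a$ with $|a|\le C$ such that
\begin{equation}\label{eq:moments}
\int S_{\ge p}\,d(\mu-\pi)=\Big(\frac{a\sqrt N}{D_p}G_p^0,\,0,\,0,\dots\Big)+e,\qquad\E\|e\|^2\le CN^{1/2-p}.
\end{equation}
If $p\ge4$, there is a random variable $\theta$ with $\E\theta^2\le CN^{-1/2}$ such that
\begin{equation}\label{eq:theta}
\Big|\int P\,d\mu\Big|\le\theta\,\|P\|_2\qquad\text{for all }P\in\cP .
\end{equation}
\end{lem}

\begin{proof}
The bound \eqref{eq:first} with $Y=S_{>p}$ and $q=p+1$ controls the blocks above $p$.

Now take $Y=S_p$. The vector $G_q^0$ lies in a copy of $V_q$, while $\T_p$ contains one copy of $V_p$ and no $V_q$ with $q>p$. By Schur's lemma, $y_1=\alpha G_p^0$ for a scalar $\alpha$. By \eqref{eq:first}, $\alpha^2\dim V_p\le CN^{1-p}$, so $a=\rho\alpha D_p/\sqrt N$ is bounded. By \eqref{eq:second}, the error in this block has mean square at most $CN^{2-3p/2}\le CN^{1/2-p}$. This proves \eqref{eq:moments}.

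Finally take $Y_{j,\ell}=\Pi_\ell x_j^{\otimes\ell}$ with $1\le\ell<p$. Then $\int Y_{j,\ell}\,d\pi=0$, and $y_1=0$ by Schur's lemma. Every $P\in\cP$ can be written as $\sum_{j,\ell}\la A_{j,\ell},Y_{j,\ell}\ra$ with $\|A_{j,\ell}\|\le CN^{\ell/2}\|P\|_2$ [Proposition~\ref{prop:holder}]. So \eqref{eq:theta} holds with
\[
\theta=C\sum_{j,\ell}N^{\ell/2}\Big\|\int Y_{j,\ell}\,d\mu\Big\| .
\]
By \eqref{eq:second}, $\E\theta^2\le C\max_{\ell<p}N^{\ell/2+2-p}=CN^{(3-p)/2}$.
\end{proof}

\subsection{Perturbations of High Degree}

Let $\Pi^+=\sum_{\ell\ge p}\Pi_\ell$ if $p\ge4$, and $\Pi^+=\sum_{\ell\ge1}\Pi_\ell$ if $p=3$. For $J\in\cJ_K$ we write
\[
\bar H_J=L_J+P_J,\qquad L_J=\sqrt N\la J_{\ge p},\Pi^+S_{\ge p}\ra .
\]
If $p\ge4$, then $P_J\in\cP$. If $p=3$, then $P_J=0$ by \eqref{eq:ass}.

\begin{lem}\label{lem:high}
Uniformly over $J\in\cJ_K$,
\[
\frac1N\int(L_J-H^t)\,d\mu=a\big(\tau(J)-t\big)+o_P(1).
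\]
\end{lem}

\begin{proof}
Let $b=\Pi^+\int S_{\ge p}\,d\mu$. The projection $\Pi^+$ kills $\int S_{\ge p}\,d\pi$ and fixes $G_p^0$. Hence $b$ is given by the right side of \eqref{eq:moments} with $e$ replaced by $\Pi^+e$. Put $\Delta=(J_p-tG_p^0,\,J_{>p}-G_{>p})$. The left side of the claim equals
\[
\frac a{D_p}\la J_p-tG_p^0,G_p^0\ra+\frac{\la\Delta,\Pi^+e\ra}{\sqrt N}+\frac{\la G_{>p}-G_{>p}^0,\,b_{>p}\ra}{\sqrt N}.
\]
Since $\|G_p^0\|^2/D_p\to1$ and $\|G_p-G_p^0\|^2/D_p\to0$ in probability, the first term is $a(\tau(J)-t)+o_P(1)$. We have $\sup_{\cJ_K}\|\Delta\|=O_P(N^{p/2})$, so the second term is $O_P(N^{-1/4})$ uniformly. The third term does not depend on $J$. Conditionally on $G^0_{\ge p}$, it is a centered Gaussian variable with variance at most $\|b\|^2/N\le C/N$.
\end{proof}

\subsection{Removing the Terms of Low Degree}

We have no bound on the size of $P_J$. However, a large $P_J$ takes large positive values on a set of sizable measure. We use this by moving a small part of the mass of $\mu$ to that set.

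\begin{lem}\label{lem:affine}
Uniformly over $J\in\cJ_K$,
\[
F_N(J)\ge\Psi_t+a\big(\tau(J)-t\big)-o_P(1).
\]
\end{lem}

\begin{proof}
For $p=3$ this follows from \eqref{eq:gibbs} and Lemma~\ref{lem:high}. Let $p\ge4$, and define
\[
d\nu_J=(1+\varphi)\,d\pi,\qquad\varphi=\frac12\Big(\sgn P_J-\int\sgn P_J\,d\pi\Big).
\]
Since $|\varphi|\le1$, this is a probability measure with $\KL(\nu_J)\le\log2$. Both $P_J$ and $L_J$ have mean zero under $\pi$, so Proposition~\ref{prop:holder} gives
\[
\int\bar H_J\,d\nu_J\ge\tfrac12\|P_J\|_1-\|L_J\|_2\ge c\|P_J\|_2-\|L_J\|_2 .
\]
Split $J_{\ge p}=(0,G_{>p})+(J_p,J_{>p}-G_{>p})$. The contribution of the first part to $L_J$ has expected squared $L^2(\pi)$ norm at most $CN$. The contribution of the second has $L^2(\pi)$ norm at most $C\sqrt{KN}$, by \eqref{eq:highnorm}. Thus $\sup_{\cJ_K}\|L_J\|_2=O_P(\sqrt N)$.

Apply \eqref{eq:gibbs} to $(1-\eta)\mu+\eta\nu_J$ with $\eta=N^{-1/8}$. By convexity of the relative entropy and \eqref{eq:theta},
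\[
NF_N(J)\ge(1-\eta)\Big(\int L_J\,d\mu-\frac{\KL(\mu)}\lambda\Big)+(c\eta-\theta)\|P_J\|_2-\eta\|L_J\|_2-\frac{\eta\log2}\lambda .
\]
Since $\theta=O_P(N^{-1/4})$, we have $c\eta\ge\theta$ with probability tending to one. Lemma~\ref{lem:high} finishes the proof, as $\Psi_t$ and $\sup_{\cJ_K}|\tau|$ are $O_P(1)$.
\end{proof}

\subsection{Summary of the Proof}

\begin{proof}[Proof of Theorem~\ref{theo:robust}]
The choice $J=(0,\dots,0,G_{p+1},G_{p+2},\dots)$ shows that the infimum is at most $o_P(1)$.

For the other direction, first let $\lambda<\infty$. Put $T=2\sqrt{Kp!}$, so that $\sup_{\cJ_K}|\tau|\le T$ with probability tending to one. Fix $\eps,\delta>0$ and a finite $\eps$-net of $[-T,T]$. By Lemma~\ref{lem:value}, we can take $\rho$ so close to $1$ that, for large $N$, with probability at least $1-\delta$ we have $\Psi_t\ge f_p(t)-\eps$ at every point of the net. For each $J$, apply Lemma~\ref{lem:affine} at the point closest to $\tau(J)$. Since $|a|\le C$ and $f_p$ is Lipschitz on $[-T,T]$,
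\[
F_N(J)\ge f_p(\tau(J))-C\eps\qquad\text{for all }J\in\cJ_K
\]
with probability at least $1-\delta-o(1)$. Both $\eps$ and $\delta$ were arbitrary.

The free energy at $\lambda=\infty$ dominates the one at any finite $\lambda$. The corresponding functions $f_p$ converge uniformly on $[-T,T]$ as $\lambda\to\infty$ [Proposition~\ref{prop:zero}], so the case $\lambda=\infty$ follows.
\end{proof}

\section{The Large Deviations of the Free Energy}\label{sec:ldp}

In this section we prove Theorem~\ref{theo:ldp}. Put
\[
\Lambda_N=-\log\Pp\big(F_N(G)\le y\big),\qquad I(s)=\tfrac12(s^2-1-2\log s).
\]
We must show that $\Lambda_N/D_p\to I(t)$. Since $f_p$ is even and convex and $f_p(t)>f_p(0)$, we have $f_p(s)<y$ for $0\le s<t$ and $f_p(s)>y$ for $s>t$.

\subsection{The Cost of Shrinking the Couplings}

\begin{lem}\label{lem:cost}
We have $\limsup_N\Lambda_N/D_p\le I(t)$.
\end{lem}

\begin{proof}
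Fix $0<s<t$, and let $\nu$ be the law of $(\delta G_2,\dots,\delta G_{p-1},sG_p,G_{>p})$. Under $\nu$ we have $F_N\le f_p(s)+C\delta+o_P(1)$. So $\nu(F_N\le y)\to1$ if $\delta>0$ is small. The relative entropy of $\nu$ with respect to the law of $G$ is $D_pI(s)+O(N^{p-1})$. The entropy inequality gives
\[
\nu(F_N\le y)\,\Lambda_N\le D_pI(s)+O(N^{p-1})+\log2 .
\]
Let $N\to\infty$ and then $s\uparrow t$.
\end{proof}

\subsection{Coupling with a Typical Disorder}

We use Talagrand's inequality \cite{T96}. Let $\gamma$ be a finite or countable product of standard Gaussian measures, and let $\nu$ have finite relative entropy with respect to $\gamma$. Then $\nu$ and $\gamma$ have a coupling whose expected squared $\ell^2$ distance is at most $2\KL(\nu\,|\,\gamma)$. We apply it after a rescaling, which recovers its dimensional form (compare \cite{BBG}).

\begin{lem}\label{lem:couple}
Let $J$ have the law of the disorder conditioned on $\{F_N\le y\}$. There is a coupling of $J$ and $G$ such that
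\begin{equation}\label{eq:couple}
\E\|J_p-tG_p\|^2+\E\|J_{>p}-G_{>p}\|^2\le2\Lambda_N-2D_pI(t)+2D_p\Big(\frac1t-t\Big)\big(\E\tau(J)-t\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\gamma$ be the law of $G_{\ge p}$. The law of $J_{\ge p}$ has density at most $e^{\Lambda_N}$ with respect to $\gamma$. In particular $\E\|J_p\|^2<\infty$. A change of variables shows that the law of $(J_p/t,J_{>p})$ has relative entropy at most
\[
\Lambda_N+D_p\log t+\tfrac12(t^{-2}-1)\E\|J_p\|^2 .
\]
By Talagrand's inequality, there is a coupling with
\[
\E\|J_p/t-G_p\|^2+\E\|J_{>p}-G_{>p}\|^2\le2\Lambda_N+2D_p\log t+(t^{-2}-1)\E\|J_p\|^2 .
\]
We sample the blocks of degree below $p$ from their conditional laws. Expanding the first square gives
\begin{equation}\label{eq:expanded}
\E\|J_p\|^2-\frac{2D_p}t\,\E\tau(J)+D_p+\E\|J_{>p}-G_{>p}\|^2\le2\Lambda_N+2D_p\log t .
\end{equation}
Substituting $\E\|J_p\|^2=\E\|J_p-tG_p\|^2+2tD_p\E\tau(J)-t^2D_p$ yields \eqref{eq:couple}.
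\end{proof}

\subsection{Summary of the Proof}

\begin{proof}[Proof of Theorem~\ref{theo:ldp}]
We work with the coupling of Lemma~\ref{lem:couple}. By Lemma~\ref{lem:cost}, $\Lambda_N\le CN^p$. Since $D_p\E\tau(J)\le(D_p\E\|J_p\|^2)^{1/2}$, the inequality \eqref{eq:expanded} implies
\[
\E\|J_p\|^2+\E\|J_{>p}-G_{>p}\|^2\le CN^p .
\]
It follows that $\Pp(J\notin\cJ_K)\le C/K$. By H\"older's inequality, we also get $\E|\tau(J)|^{4/3}\le C$.

The variable $G$ is unconditioned, so Theorem~\ref{theo:robust} applies to it. Since $F_N(J)\le y$, on the event $\{J\in\cJ_K\}$ we have $f_p(\tau(J))\le y+o_P(1)$. Letting $K\to\infty$, we see that $\Pp(\tau(J)>t+\eps)\to0$ for every $\eps>0$. By uniform integrability,
\[
\limsup_N\E\tau(J)\le t .
\]
The left side of \eqref{eq:couple} is nonnegative and $1/t>t$, so $\liminf_N\Lambda_N/D_p\ge I(t)$. With Lemma~\ref{lem:cost} this proves \eqref{eq:ldp}. The right side of \eqref{eq:couple} is then at most $o(N^p)$, which proves \eqref{eq:cond}.
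\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:raw}]
We have $\tilde F_N=F_N(G)+M$, where $M=N^{-1}\int H_G\,d\pi$. The Gaussian variable $M$ depends only on $(\Pi_0G_q)_q$, so it is independent of $F_N(G)$. For any $x\in X_N$, its variance is
\[
\frac1N\sum_{q\ge p}\Big(\sum_j\beta_q(j)\Big)^2\int(x\cdot Ox)^q\,dO\sim\frac{B^2(p-1)!!}{N^{1+p/2}} .
\]
Let $0<\eps<u$. Theorem~\ref{theo:ldp}, applied in a suitable degree at least $p$, gives $\Pp(F_N(G)\le f_p(1)-\eps)\le e^{-cN^p}$ for large $N$. Hence
\[
(1-o(1))\,\Pp(M\le-u-\eps)\le\Pp\big(\tilde F_N\le f_p(1)-u\big)\le\Pp(M\le-u+\eps)+e^{-cN^p}.
\]
Since $p>1+p/2$, the claim follows by letting $\eps\to0$.
\end{proof}

\section{Constrained Copies and the Nuclear Norm}\label{sec:copies}

\subsection{The Free Energy of Many Copies}

Let $\bar S=S_{\ge p}-\int S_{\ge p}\,d\pi$. By transitivity, $\la S_{\ge p}(\sigma),\int S_{\ge p}\,d\pi\ra$ does not depend on $\sigma$. Under the assumptions of Theorem~\ref{theo:copies} we therefore have
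\[
W(\sigma^1,\dots,\sigma^m)=\Big\|\frac1m\sum_{a\le m}\bar S(\sigma^a)\Big\|^2 .
\]
The Lagrange multiplier of the constraint is thus a perturbation of the couplings.

\begin{proof}[Proof of Theorem~\ref{theo:copies}]
The spatial mean of $H_G$ is $o_P(N)$, so we may work with $\bar H_G$. Let $t\in[0,1]$. On the constraint set,
\[
\frac1m\sum_a\bar H_G(\sigma^a)\le\frac1m\sum_a\bar H_{(tG_p,G_{>p})}(\sigma^a)+(1-t)\sqrt N\,\|G_p\|\,\kappa N^{(1-p)/2}.
\]
Dropping the constraint and using $\|G_p\|^2\sim N^p/p!$ gives the upper bound.

For the lower bound, fix $0<\kappa'<\kappa$ and put $\delta=\kappa'N^{(1-p)/2}$. The function
\[
\Xi(\Delta)=NF_N(G-\Delta)+\sqrt N\delta\|\Delta\|
\]
is convex, continuous and coercive on the Hilbert sum of the spaces $\T_q$, $q\ge p$. Let $\Delta$ be a minimizer. Since $F_N\ge0$ and $\Xi(\Delta)\le\Xi(0)$, we have $\|\Delta\|\le CN^{p/2}$ with probability tending to one. Theorem~\ref{theo:robust} therefore applies to $G-\Delta$. The number $\tau=\tau(G-\Delta)$ satisfies $|1-\tau|\le\sqrt{p!}\,N^{-p/2}\|\Delta\|+o_P(1)$. Since $f_p(\tau)$ is nondecreasing in $|\tau|$,
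\begin{equation}\label{eq:Xi}
\frac{\Xi(\Delta)}N\ge\min_{0\le t\le1}\Big(f_p(t)+\frac{(1-t)\kappa'}{\sqrt{p!}}\Big)-o_P(1).
\end{equation}

Let $\nu$ be the Gibbs measure of $\bar H_{G-\Delta}$, and let $b=\int\bar S\,d\nu$. The first order condition at $\Delta$ says that $\|b\|\le\delta$ and $\la\Delta,b\ra=\delta\|\Delta\|$. Consequently
\[
\int\bar H_G\,d\nu-\KL(\nu)=\Xi(\Delta)\ge0 .
\]
In particular $\KL(\nu)\le\max|\bar H_G|=O_P(N)$. Under $\nu^{\otimes m}$, the average of the $\bar S(\sigma^a)$ has mean $b$ and variance at most $C/m=o(N^{1-p})$. So the constraint set $\mathcal A$ has $\nu^{\otimes m}(\mathcal A)=1-o(1)$.

Condition $\nu^{\otimes m}$ on $\mathcal A$. This changes the mean energy per copy by $o(1)\max|\bar H_G|$. The conditioned measure has relative entropy at most $(m\KL(\nu)+\log2)/\nu^{\otimes m}(\mathcal A)$ with respect to $\pi^{\otimes m}$. By the variational principle, the constrained free energy is at least $\Xi(\Delta)/N-o_P(1)$. Now use \eqref{eq:Xi} and let $\kappa'\uparrow\kappa$.
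\end{proof}

\subsection{The Nuclear Norm}

Writing a tensor as the sum of its $N^{p-1}$ fibers in one direction gives the first of the two dual inequalities
\begin{equation}\label{eq:fibers}
\|A\|_*\le N^{(p-1)/2}\|A\|,\qquad\|A\|\le N^{(p-1)/2}\|A\|_\inj .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:nuclear}]
By duality, only the upper bound on $\|G\|_*$ needs a proof.

\smallskip
\noindent(a)~~ Let $G=G_p$ be symmetric. By Banach's theorem \cite{Banach}, $\|G\|_\inj=\max_{|x|=1}|\la G,x^{\otimes p}\ra|$, so $\|G\|_\inj/\sqrt N\to E_0(p)$ in probability. Symmetrization does not increase the injective norm. Hence $\sqrt N\|G\|_*=\la J,G\ra$ for some symmetric $J$ with $\|J\|_\inj\le\sqrt N$. By \eqref{eq:fibers}, $\|J\|^2\le N^p$.

Apply Theorem~\ref{theo:robust} to $J$ and $-J$ in the scalar spherical pure model with $\beta_p=1$ and $\lambda=\infty$. We get
\[
2E_0(p)|\tau(J)|-o_P(1)\le F_N(J)+F_N(-J)=\frac{\max H_J-\min H_J}N\le2 .
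\]
Therefore $\|G\|_*\le(1+o_P(1))D_p/(E_0(p)\sqrt N)$, as required.

\smallskip
\noindent(b)~~ Let $G$ have i.i.d.\ entries. We apply Lemma~\ref{lem:bary} on a product of $p$ unit spheres, with $\Gamma=O(N)^p$ and $Y=S=x_1\otimes\dots\otimes x_p$. This map has order $p$ by Proposition~\ref{prop:moments}, and $\int S\,d\pi=0$. The representation $(\R^N)^{\otimes p}$ is absolutely irreducible, so $y_1=\alpha G$ for a scalar $\alpha$. The mean Gibbs energy is at least the free energy, so Proposition~\ref{prop:zero} gives, for $\lambda\ge2$,
\[
\alpha N^p=\E\Big\la G,\int S\,d\cG_G\Big\ra\ge\E\|G\|_\inj-C\sqrt N\,\frac{\log\lambda}\lambda ,
\]
with $C$ independent of $\lambda$. The right side is positive for large $\lambda$, because $\E\|G\|_\inj\ge c\sqrt N$.

The tensor $\int S\,d\mu$ is an average of unit rank one tensors, so its nuclear norm is at most $1$. By \eqref{eq:second} and \eqref{eq:fibers},
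\[
\rho\alpha\|G\|_*\le1+N^{(p-1)/2}\Big\|\int S\,d\mu-\rho\alpha G\Big\|=1+O_P\big(N^{(2-p)/4}\big).
\]
Both $\|G\|_\inj/\E\|G\|_\inj$ and $\|G\|^2/N^p$ tend to $1$ in probability. Letting $N\to\infty$, and then $\rho\uparrow1$ and $\lambda\to\infty$, proves the claim about the ratio. The value of the constant follows from $\|G\|_\inj/\sqrt N\to\sqrt p\,E_0(p)$, which is due to Dartois and McKenna \cite{DM} and to Bates and Sohn \cite[Corollary 2.11]{BS}.
\end{proof}

\appendix

\section{Elementary Facts About Harmonic Polynomials}\label{app}

We use the classical decomposition $L^2(X_N)=\bigoplus_\ell V_\ell$. For the sphere and for the cube, the nonzero spaces $V_\ell$ are absolutely irreducible and pairwise inequivalent representations of $\Gamma$. For fixed $\ell$, $\dim V_\ell\sim N^\ell/\ell!$.

\subsection{Harmonic Components}

\begin{proposition}[Moments of a random overlap]\label{prop:moments}
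For $x,x'\in X_N$ and $k\ge1$, we have $\int|x\cdot Ox'|^k\,dO\le(k/N)^{k/2}$.
\end{proposition}

\begin{proof}
The second moment is $1/N$, which settles $k\le2$. On the cube, $x\cdot Ox'$ is an average of $N$ independent signs, and the claim is Khintchine's inequality. On the sphere it has the law of $g_1/|g|$ for a standard Gaussian vector $g$, and this ratio is independent of $|g|$. For $k\ge2$, its $k$th absolute moment is $\E|g_1|^k/\E|g|^k\le k^{k/2}/N^{k/2}$.
\end{proof}

\begin{proposition}[Decomposition of the couplings]\label{prop:harm}
The space $\T_q$ is the orthogonal sum of the spaces $\Pi_\ell\T_q$, $\ell\le q$. Each of them is zero or a copy of $V_\ell$. The number $w_{q,\ell}=\|\Pi_\ell x^{\otimes q}\|^2\le1$ does not depend on $x\in X_N$, and
\begin{equation}\label{eq:schur}
\int_{X_N}\la A,x^{\otimes q}\ra^2\,dx=\frac{w_{q,\ell}}{\dim V_\ell}\|A\|^2\qquad\text{for }A\in\Pi_\ell\T_q .
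\end{equation}
For fixed $q$, $w_{q,q}\to1$. For every square summable sequence $A=(A_q)_{q\ge p}$,
\begin{equation}\label{eq:highnorm}
\Big\|\sum_{q\ge p}\sum_{\ell\ge p}\la A_q,\Pi_\ell S_q\ra\Big\|_2\le CN^{-p/2}\|A\| .
\end{equation}
\end{proposition}

\begin{proof}
The map $A\mapsto\la A,x^{\otimes q}\ra$ is equivariant, takes values in $\bigoplus_{\ell\le q}V_\ell$, and is injective by the definition of $\T_q$. Inequivalent irreducible subrepresentations are orthogonal, which gives the decomposition. By Schur's lemma, the quadratic form in \eqref{eq:schur} is a multiple of $\|A\|^2$, and its trace is $w_{q,\ell}$.

To compute $w_{q,q}$, take the symmetric tensor $A$ that represents the product of the first $q$ coordinates. Then $\|A\|^2=1/q!$, and the left side of \eqref{eq:schur} is $(1+o(1))N^{-q}$. So $w_{q,q}\to1$.

On the sphere, $\dim V_\ell\ge\dim V_p$ for all $\ell\ge p$. By \eqref{eq:schur}, the $q$th term of \eqref{eq:highnorm} has norm at most $C|\beta_q|N^{-p/2}\|A_q\|$, and we sum over $q$. On the cube the same bound holds for $q\le N-p$. The remaining terms contribute at most $C\sum_{q>N-p}|\beta_q|\|A_q\|\le C2^{-N/2}\|A\|$.
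\end{proof}

\begin{proposition}[Comparison of norms]\label{prop:holder}
For large $N$, every $P\in\cP$ can be written as $\sum_{j\le n}\sum_{1\le\ell<p}\la A_{j,\ell},x_j^{\otimes\ell}\ra$ with $A_{j,\ell}\in\Pi_\ell\T_\ell$, and
\[
\|A_{j,\ell}\|\le CN^{\ell/2}\|P\|_2,\qquad\|P\|_2\le C\|P\|_1 .
\]
\end{proposition}

\begin{proof}
The representation exists because $\Pi_\ell\T_\ell$ is a copy of $V_\ell$. Let $P_{j,\ell}\in V_\ell$ be the polynomial of $A_{j,\ell}$. On the sphere, the Funk--Hecke formula gives
\[
\|P\|_2^2=\sum_\ell\sum_{i,j}u_\ell(Q_{ij})\,\la P_{i,\ell},P_{j,\ell}\ra_{L^2(X_N)},\qquad u_\ell(x\cdot x')=\frac{\la\Pi_\ell x^{\otimes\ell},\Pi_\ell x'^{\otimes\ell}\ra}{w_{\ell,\ell}} .
\]
Since $w_{\ell,\ell}\to1$, the matrix $(u_\ell(Q_{ij}))$ converges to $(Q_{ij}^\ell)$. The limit is positive definite by the Schur product theorem. Hence
\[
\|P\|_2^2\ge c\sum_{j,\ell}\|P_{j,\ell}\|_{L^2(X_N)}^2 .
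\]
On the cube this is immediate, because $n=1$. The first inequality now follows from \eqref{eq:schur}.

Hypercontractivity \cite{Beckner,Bonami} bounds the $L^4$ norm of an element of $V_\ell$ by $3^{\ell/2}$ times its $L^2$ norm. So $\|P\|_4\le C\|P\|_2$, and the second inequality follows from $\|P\|_2^3\le\|P\|_1\|P\|_4^2$.
\end{proof}

\subsection{The Zero Temperature Limit}

\begin{proposition}[Approximation of the maximum]\label{prop:zero}
Let $H$ be the Hamiltonian in \eqref{eq:fp} with $|t|\le T$, or let $H=\sqrt N\la G,x_1\otimes\dots\otimes x_p\ra$ on a product of unit spheres. There is a constant $C$, independent of $N$, $t$ and $\lambda\ge2$, such that $\E\max|H|\le CN$ and
\[
0\le\E\max H-\frac1\lambda\E\log\int e^{\lambda H}\,d\pi\le CN\,\frac{\log\lambda}\lambda .
\]
\end{proposition}

\begin{proof}
A net argument shows that a standard Gaussian tensor of order $q$ has expected injective norm at most $Cq\sqrt N$. Summing over $q$, we see that $\max|H|$ has expectation at most $CN$. So does the Lipschitz constant $L$ of $H$ for the distance $\max_j|x_j-x_j'|$.

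For $\delta\le1$, the configuration space is covered by $(3/\delta)^{CN}$ balls of radius $\delta$. By transitivity, every ball of radius $2\delta$ centered in it has measure at least $(\delta/3)^{CN}$. Restricting the integral to such a ball around a maximizer gives
\[
\frac1\lambda\log\int e^{\lambda H}\,d\pi\ge\max H-2L\delta-\frac{CN}\lambda\log\frac3\delta .
\]
Take $\delta=1/\lambda$.
\end{proof}

\end{document}
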